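# The Regret Exponent of Variance-Inflated Thompson Sampling with Geometric Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Karpov and Zhang showed that Gaussian Thompson sampling with geometrically growing batches is almost optimal on two arms, and left the case of $N$ arms open. We show that the growth ratio $\gamma$ of the batches moves into the exponent of $N$. Fix $\gamma>1$ and $A>1$, and run their algorithm for $T=\lceil N^A\rceil$ steps with variance multiplier $\alpha=\ln(NT)$ and no pruning. Its worst-case regret is $N^{\chi(A)+o(1)}/\Delta$ in terms of the smallest gap $\Delta$, and $\sqrt{N^{\chi(A)+o(1)}\,T}$ in terms of the horizon. Here $\chi$ solves $\chi'=1-\log_\gamma\chi$ with $\chi(1)=1$, and increases to $\gamma$. The lower bounds hold for all $1\le\alpha\le(\ln N)^{3/2}$. For these $\alpha$, large $N$ and long enough horizons, no pruning threshold avoids regret $N^{\gamma-\varepsilon}/\Delta$.

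## 1 Introduction

Thompson sampling (TS) [13] pulls each arm with the posterior probability that it is the best one. When feedback is collected in batches, the simplest schedule makes each batch $\gamma$ times longer than the previous one. For elimination algorithms, such a schedule multiplies the regret by about $\gamma$ [4, 5].

Karpov and Zhang [9] proved the same for a TS algorithm on two arms. They expressed the belief that tight bounds for general $N$ can be obtained by tuning the algorithm's two parameters. In this paper we determine how far their guarantee extends. The loss turns out to be polynomial in $N$, and its exponent is governed by a differential equation.

**Multi-Armed Bandits.** There are $N$ arms. Arm $i$ gives i.i.d. rewards in $[0,1]$ with mean $\mu_i$. Let $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$, and let $\Delta$ be the smallest positive gap. The regret $\mathrm{Reg}_T$ is the sum of the gaps of the $T$ pulled arms. The pulls in a batch may depend only on rewards from earlier batches. With $O(\log T)$ batches, elimination attains expected regret $N/\Delta$ and $\sqrt{NT}$ up to logarithmic factors [4, 5].

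**Batched Thompson Sampling.** The algorithm of [9] represents an arm that has been pulled $n$ times by a Gaussian with variance $\alpha/n$ around its empirical mean. It divides each batch according to the probabilities of having the largest sample. It also permanently *prunes* any arm whose probability is below $1/\beta$ times the largest one. The analysis in [9] takes $\alpha=\ln(NT)$ and $\beta=100$. The experiments take $\alpha=1$, with and without pruning.

**Our Contributions.** Fix $\gamma>1$ and define $\chi$ on $[1,\infty)$ by

$$\chi'(A)=1-\log_\gamma\chi(A),\qquad \chi(1)=1.$$

This function is increasing and concave, stays below $\gamma$, and tends to $\gamma$.

Our main result is the exact regret exponent for $\alpha=\ln(NT)$, no pruning, and $T=\lceil N^A\rceil$ with $A>1$ fixed. As $N\to\infty$,

$$\sup\ \Delta\cdot\mathbf E[\mathrm{Reg}_T]=N^{\chi(A)+o(1)},\qquad \sup\ \mathbf E[\mathrm{Reg}_T]=\sqrt{N^{\chi(A)+o(1)}\,T},\tag{1}$$

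where the suprema are over instances. For doubling batches and $T=N^2$ we have $\chi(2)\approx1.58$, so the worst-case regret is about $N^{1.79}$, against the optimal $N^{1.5}$. As $A$ grows, the two bounds for doubling batches approach $N^2/\Delta$ and $N\sqrt T$. The upper bound is in Section 2. The lower bound, in Section 3, holds for all $1\le\alpha\le(\ln N)^{3/2}$, and so covers ordinary Gaussian TS as well.

In Section 4 we show that pruning does not repair the algorithm, for this range of $\alpha$ and for $T$ at least a large power of $N$. Every $\beta$ incurs regret $N^{\gamma-\varepsilon}/\Delta$ on some instance. Moreover, if $\beta\le\exp(N^b)$ for a fixed $b<\min\{1,\gamma-1\}$, the algorithm can discard the best arm and incur regret $T/N^{O(1)}$. The hoped-for extension of the instance-dependent bound of [9] is therefore false in this range of parameters.

The reason behind (1) is as follows. Suppose the means are nearly equal and that $N^{1-o(1)}$ arms have close to the minimum number $h$ of pulls. An arm with $xh$ pulls is then selected with probability about $N^{-x}$. A batch of length $N^xh$ thus leaves the arms with more than $xh$ pulls almost untouched. The minimum count grows by a factor $x$ while the batch length grows by a factor $\gamma$, so $x$ drifts up towards $\gamma$. This argument needs many arms to be waiting at count $xh$ in every batch. Proving that they are there is most of our work.

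**Related Work.** Fully adaptive Gaussian TS has worst-case regret $\Theta(\sqrt{NT\ln N})$ [2]. Regret-batches tradeoffs over all algorithms were studied by Perchet et al. [12], Gao et al. [5] and Esfandiari et al. [4].

Karbasi et al. [8] and Kalkanlı and Özgür [7] obtain almost optimal regret for TS by ending a batch when a per-arm counter has grown by a constant factor. Their worst-case bound on the number of batches is $O(N\log T)$. Our lower bound shows that tracking only the total number of pulls is not enough. Kalkanlı and Özgür [6] also analyze a fixed instance under subexponentially growing batches, a condition that excludes geometric schedules.

For random delays, Wu and Wager [14] ask whether TS and elimination differ in their dependence on $N$. We prove such a separation in the different model of geometric batches. Yan and Zhong [15] show that, for fixed $N$, fully adaptive variance-inflated TS divides its pulls evenly among optimal arms. Proposition 7 below shows a polynomial imbalance in our setting.

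We borrow two standard ideas. Comparing all samples with a common threshold goes back to Agrawal and Goyal [1, 2]. Raising the mean of an under-sampled arm is the usual change of measure [5, 10, 12].

## 2 The Algorithm and an Upper Bound

We use the notation of [9]. Before batch $r$ there have been $T^{(r)}$ pulls, and arm $i$ has *count* $T_i^{(r)}$ and empirical mean $\mu_i^{(r)}$. We write $\ell=\ln N$, and $\varphi$ and $\bar\Phi$ for the standard Gaussian density and upper tail. The letters $c,C$ denote positive constants that depend only on $\gamma$ and, from Section 3 on, on $A$.

> **Algorithm 1** (Batched-TS-D of [9], with parameters $\gamma,\alpha,\beta$)
>
> Pull each arm once and let $I=[N]$. For $r=1,2,\dots$, until $T$ pulls have been made:
>
> 1. Let $X_i\sim\mathcal N(\mu_i^{(r)},\alpha/T_i^{(r)})$, $i\in I$, be independent. Let $q_i^{(r)}$ be the probability that $X_i$ is the largest.
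> 2. Remove from $I$ every arm with $q_i^{(r)}<\max_jq_j^{(r)}/\beta$.
> 3. Make $\lceil |I|\gamma^r\rceil$ pulls, or all remaining pulls if there are fewer. Share them among the arms of $I$ in proportion to $q_i^{(r)}$.

Three conventions apply throughout.

1. In [9], $\gamma=T^{1/M}$ for a budget of $M$ batches. We fix $\gamma>1$, which is the regime $M=\Theta(\log T)$.
2. The shares in Step 3 need not be integers. Our results hold if they are rounded up or down by any rule that uses only the past and preserves their sum. They also hold if the pulls are drawn independently with these proportions, as in ordinary TS.
3. Setting $\beta=\infty$ turns pruning off, and we do so until Section 4. A complete batch then has length $B_r=\lceil N\gamma^r\rceil$, and $T^{(r)}=\Theta(B_r)$.

**Analysis.** The upper bound holds for every horizon.

**Theorem 1.** *Let $T\ge N\ge3$, $\alpha=\ln(NT)$, $\beta=\infty$ and $G=N^{\chi(\log_NT)}$. On every instance, Algorithm 1 has*

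$$\mathbf E[\mathrm{Reg}_T]=O\left(\min\{G/\Delta,\sqrt{GT}\}\cdot\ln^{10}T\right).$$

Both of our bounds follow a discrete version of $\chi$. Define

$$x_0=1,\qquad x_{r+1}=x_r+\frac{\ln(\gamma/x_r)}{\ell},\qquad h_r=\frac{N\gamma^r}{N^{x_r}}.$$

Then $h_0=h_1=1$ and $h_{r+1}=x_rh_r$.

**Lemma 2.** *The sequence $x_r$ is nondecreasing and lies in $[1,\gamma]$. With $\eta=\log_N\gamma$, we have $|x_r-\chi(1+r\eta)|\le\eta$ for all $r$. For $2\le r=o(\ell)$, we have $\ln h_r=\Theta(r^2/\ell)$.*

*Proof.* The map $x\mapsto x+\eta(1-\log_\gamma x)$ sends $x_r$ to $x_{r+1}$. On $[1,\gamma]$ it is nondecreasing, $1$-Lipschitz and at least the identity, and it fixes $\gamma$. This gives the first claim.

The map sends $\chi(t)$ to within $\eta(\chi'(t)-\chi'(t+\eta))$ of $\chi(t+\eta)$. These errors telescope to at most $\eta$. Finally, $x_k-1=\Theta(k/\ell)$ for $k=o(\ell)$, and $\ln h_r=\sum_{k<r}\ln x_k$. ∎

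We next control the noise, in a form that Section 3 can reuse. Fix an integer $H\in[N,T]$ and put $\lambda=\ln(NH)$. Assume that $\lambda\ge30$ and that each reward distribution is supported on an interval of length at most $\sqrt{\alpha/\lambda}$. Let $\mu_i(n)$ be the mean of the first $n$ rewards of arm $i$, and define

$$y_i(n)=(\mu_i(n)-\mu_i)\sqrt{n/\alpha},\qquad U_i=\max_{n\le H}|y_i(n)|,\qquad Y_i=e^{8\sqrt\lambda\,U_i},\qquad Y=\frac1N\sum_iY_i.$$

Let $\mathcal E$ be the event that all $U_i\le1$ and that, in every batch starting by time $H$, every arm with share $u$ receives a number $p$ of pulls satisfying

$$|p-u|\le2\sqrt{\lambda u}+2\lambda\le u/2+4\lambda.\tag{2}$$

**Lemma 3.** *$\Pr[\max_iU_i>1]\le2/(NH)$ and $\Pr[\mathcal E]\ge1-4/(NH)$. For each fixed $k\ge1$, both $\mathbf E[Y_i^k]$ and $\mathbf E[Y^k]$ are $O(\lambda)$.*

*Proof.* We use the inequalities of Hoeffding and Bernstein (see [3]). They show that each bound $|y_i(n)|\le1$, and each instance of (2), fails with probability at most $2e^{-2\lambda}$. There are at most $NH$ conditions of each kind.

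Hoeffding's maximal inequality on the ranges $2^j\le n<2^{j+1}$ (the peeling argument; see [11]) gives $\Pr[\sqrt\lambda\,U_i\ge u]\le2(1+\log_2H)e^{-u^2}$. Integrating bounds $\mathbf E[Y_i^k]$, and Jensen's inequality bounds $\mathbf E[Y^k]$. ∎

From now on we replace $X_i$ by $(X_i-\mu_*)/\sqrt\alpha$, which does not change $q_i^{(r)}$. Let $g_i=\Delta_i/\sqrt\alpha$. When the batch is clear, we write $n_i=T_i^{(r)}$, $y_i=y_i(n_i)$ and $q_i=q_i^{(r)}$. Probabilities involving the $X_i$ are conditional on the past, so

$$\Pr[X_i>\theta]=\bar\Phi\big((\theta+g_i)\sqrt{n_i}-y_i\big).$$

Define

$$z=\sqrt{2\ln(2NY)},\qquad W=C_1\lambda^3Y^\gamma,\qquad\theta_r=\sqrt{W/h_r},$$

where $C_1$ is a large constant. On $\mathcal E$ we have $3/2\le z\le2\sqrt\lambda$. The next lemma says that $\theta_r$ bounds the typical largest sample.

**Lemma 4.** *On $\mathcal E$, suppose that the batches before batch $r$ are complete and $T^{(r)}\le H$. Then at batch $r$ every arm satisfies $(\theta_r+g_j)\sqrt{n_j}\ge z-U_j$, and $\Pr[\max_jX_j\le\theta_r]\ge1/2$.*

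*Proof.* The first claim implies the second, because

$$\sum_j\bar\Phi(z-2U_j)\le\sum_je^{-z^2/2+2zU_j}\le\sum_j\frac{Y_j}{2NY}=\frac12.\tag{3}$$

The first claim holds at $r=1$ since $\theta_1\ge z$. Assume it at $r$, and put $x=x_r$. As $\theta_{r+1}+g_j\ge(\theta_r+g_j)/\sqrt x$, it suffices to show

$$(\theta_r+g_j)\sqrt{T_j^{(r+1)}}\ge\sqrt x\,(z-U_j).$$

This holds if $T_j^{(r+1)}\ge n^\circ:=xz^2/\theta_r^2$.

Suppose the displayed inequality fails with $T_j^{(r)}$ in place of $T_j^{(r+1)}$, as otherwise we are done. Then $n^\circ>1$ and $\Pr[X_j>\theta_r]\ge\bar\Phi(\sqrt x\,z)$. By independence,

$$q_jB_r\ge\tfrac12\bar\Phi(\sqrt x\,z)B_r\ge\frac{cB_r}{\sqrt\lambda\,(2NY)^x}\ge\frac{c\,h_r}{\sqrt\lambda\,Y^\gamma}\ge16\lambda n^\circ$$

for large $C_1$. By (2), arm $j$ receives at least $n^\circ$ pulls. ∎

*Proof of Theorem 1.* Take $H=T$, so that $\alpha=\lambda$. The theorem is trivial if $\lambda<30$. The complement of $\mathcal E$ contributes $O(1)$, so we work on $\mathcal E$. Lemma 2 gives $B_r\theta_{r-1}^2=O(WG)$ in every batch. Call a suboptimal arm $j$ *near* in batch $r$ if $g_j<\lambda^2\theta_{r-1}$, and *far* otherwise.

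The near arms cost at most $\min\{B_r,T\}\lambda^{5/2}\theta_{r-1}$ in batch $r$. They exist only if $\lambda^{5/2}\theta_{r-1}\ge\Delta$. Their cost in the batch is therefore

$$O\big(\lambda^5W\min\{G/\Delta,\sqrt{GT}\}\big).\tag{4}$$

Now let $j$ be far, which forces $r\ge2$, and put $v=g_j\sqrt{T_j^{(r)}}$. Let arm 1 be optimal. Lemma 4 gives $1/\sqrt{n_1}\le2\theta_r\le2g_j/\lambda^2$. Hence $X_1\ge-g_j/\lambda$ except with probability $e^{-2\lambda}$. Using also Lemma 4 at batch $r-1$, we obtain

$$q_j^{(r)}\le e^{-2\lambda}+\bar\Phi\big(v(1-\tfrac1\lambda)-U_j\big),\qquad q_j^{(r-1)}\ge\tfrac12\bar\Phi\big(v(1+\tfrac1\lambda)+U_j\big).$$

If $v\ge3\sqrt\lambda$, then $q_j^{(r)}\le2e^{-2\lambda}$, and arm $j$ receives $O(\lambda)$ pulls.

Otherwise, the two arguments of $\bar\Phi$ differ by at most $6/\sqrt\lambda+2U_j$, and $\varphi/\bar\Phi\le4\sqrt\lambda$ between them. Thus $q_j^{(r)}\le e^{-2\lambda}+O(Y_j)\,q_j^{(r-1)}$. By (2),

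$$q_j^{(r-1)}B_{r-1}\le2T_j^{(r)}+8\lambda=O(\lambda/g_j^2).$$

In both cases arm $j$ receives $O(Y_j\lambda/g_j^2)$ pulls, which cost $O(Y_j\lambda^2/\Delta_j)$. A far arm has $\Delta_j\ge\theta_{r-1}\ge\sqrt{N/T}$, since $h_{r-1}\le\gamma^{r-1}\le T/N$. So the far arms cost

$$O\big(\lambda^2Y\min\{N/\Delta,\sqrt{NT}\}\big)\tag{5}$$

in each batch. Sum (4) and (5) over the $O(\lambda)$ batches, and use $\mathbf E[W]=O(\lambda^4)$, $\mathbf E[Y]=O(\lambda)$ and $G\ge N$. ∎

## 3 A Matching Lower Bound

In this section $A>1$ is fixed and $N\to\infty$. All $o(1)$ terms are deterministic, and uniform over batches, $\alpha$ and rounding rules.

**Theorem 5.** *Let $T\ge\lceil N^A\rceil$, $1\le\alpha\le(\ln N)^{3/2}$ and $\beta=\infty$. There is an instance with one best arm, and all other gaps equal to $\Delta=N^{-(A-\chi(A))/2+o(1)}$, on which Algorithm 1 has*

$$\mathbf E[\mathrm{Reg}_T]\ge N^{\chi(A)-o(1)}/\Delta.$$

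Together with Theorem 1, this gives our main result.

**Corollary 6.** *For $T=\lceil N^A\rceil$, $\alpha=\ln(NT)$ and $\beta=\infty$, both identities in (1) hold.*

We first study the algorithm on identical arms. Put $\kappa=\ell^{-3/4}/2$ and $\sigma=\kappa\sqrt\alpha\le1/2$. In the *null instance*, every reward is $1/2+\sigma$ or $1/2-\sigma$ with equal probability. Then $y_i(n)=\kappa S_i(n)/\sqrt n$, where the $S_i$ are independent simple random walks.

Take $H=\lceil N^A\rceil$. Then $2\ell\le\lambda=O(\ell)$, and the assumptions of Lemmas 3 and 4 hold. Define $m$ by $T^{(m)}\le H<T^{(m)}+B_m$. Thus $m=\Theta(\ell)$ and $T^{(m)}=\Theta(N^A)$. By Lemma 2, $h_m=\Theta(N^{A-\chi(A)})$.

**Proposition 7.** *On the null instance, with probability $1-o(1)$, at least $N^{1-o(1)}$ arms have $T_i^{(m)}\le N^{A-\chi(A)+o(1)}$.*

**Analysis.** Call $(y_i,n_i)$ the *state* of arm $i$. We show that reward noise spreads out the values $y_i$ of many arms with almost equal counts. A later batch turns this into a spread of counts. From then on, each batch pulls the arms at the bottom of the spread and leaves the others nearly unchanged. The pulled arms extend the spread at the top.

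We use the parameters

$$\tau=e^{-(\ln\ell)^3},\qquad L=(\ln\ell)^4,\qquad\bar y=L^4/\sqrt\ell,\qquad\rho=e^{-\ell^{0.7}}.$$

An arm is *fresh* in a batch if it starts the batch with $n_i\ge e^{\ell^{0.1}}$ and $|y_i|\le2\bar y$, and receives at least $\ell^{-1/6}n_i$ pulls.

**Lemma 8.** *With probability $1-o(1)$, the event $\mathcal E$ and the following statements hold.*

*(a) $Y\le\ell^2$.*

*(b) $\kappa|S_i(n')-S_i(n)|\le\ell^{-1/5}\sqrt{n'-n}$ for all $i$ and all $0\le n<n'\le H$.*

*(c) Take any $r<m$, any $y\in[-\bar y,0]$ and any interval. If $K\ge\sqrt N$ arms are fresh in batch $r$ and end it with counts in that interval, then at least $\rho K$ of them end it with $|y_i-y|\le\tau$.*

*Proof.* Part (a) follows from Lemma 3 and Markov's inequality. Part (b) follows from Hoeffding's inequality and a union bound.

For (c), condition on the past and on the allocation in batch $r$. Consider a fresh arm with $k$ new pulls and final count $n'\le2\ell^{1/6}k$. It ends within $\tau/2$ of $y$ if the sum $S$ of its $k$ new signs lies in a certain interval of length at least $\tau\sqrt k\ge4$. Every point $s$ of this interval has $|s|\le4\bar y\sqrt{n'}/\kappa$, so $s^2/k=O(L^8\ell^{2/3})$.

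Stirling's formula gives $\Pr[S=s]\ge ck^{-1/2}e^{-s^2/k}$ for $|s|\le k/2$ of the right parity. The arm therefore succeeds with probability at least $c\tau e^{-O(L^8\ell^{2/3})}\ge2\rho$, independently of the other arms. By the Chernoff bound, fewer than $\rho K$ arms succeed with probability at most $e^{-\rho\sqrt N/4}$.

Now take a union bound over $r$, over a grid of $O(1/\tau)$ values of $y$, and over the at most $N^2$ sets of arms that intervals determine. ∎

Until the end of the proof of Proposition 7 we assume this event, and the argument is deterministic. By Lemmas 2 and 4, for $r\le m$,

$$T_i^{(r)}\ge h_r/\ell^C\quad\text{for all }i.\tag{6}$$

In particular, all counts exceed $e^{\ell^{0.1}}$ once $r\ge\ell^{0.6}$.

We describe the allocation in a batch $r<m$ by one function of the state. Let $4\nu_r$ be the $\lceil\sqrt N\rceil$-th smallest count, and define

$$Z_r=\max\Big\{\max_jX_j,\ \tfrac14\sqrt{\ell/\nu_r}\Big\},\qquad Q_r(y,n)=\mathbf E\,\bar\Phi(Z_r\sqrt n-y),\qquad w_r(y,n)=\frac{B_rQ_r(y,n)}n.$$

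Thus $Q_r(y,n)$ is the probability that an extra arm in state $(y,n)$ would beat $Z_r$, and $w_r(y,n)$ predicts the relative growth of its count. The function $w_r$ is continuous, strictly increasing in $y$, and strictly decreasing in $n$.

**Lemma 9.** *(a) Every arm has $q_i\ge Q_r(y_i,n_i)$. If $n_i\ge\nu_r$, then also $q_i\le(1+N^{-1/50})Q_r(y_i,n_i)+e^{-N^{1/4}}$.*

*(b) In the region $|y|\le1$, $n\ge\nu_r$,*

$$\frac{\partial\ln w_r}{\partial y}\ge c\sqrt\ell,\qquad-\frac{\partial\ln w_r}{\partial\ln n}\ge c\ell.$$

*At points of this region where $w_r\ge1/N$, these two quantities are at most $C\sqrt\ell$ and $C\ell$, respectively.*

*(c) If at least $Ne^{-\ell^{0.8}}$ arms have count at most $(1+1/\ell)a$, then $Q_r(0,xa)\le N^{-x+o(1)}$ uniformly for $x\in[1,\gamma+1]$.*

*Proof.* (a) The first claim holds because $Z_r\ge\max_{j\ne i}X_j$. For the second, put $\theta=\frac14\sqrt{\ell/\nu_r}$. An arm with count at most $4\nu_r$ exceeds $\theta$ with probability at least $\bar\Phi(\sqrt\ell/2+1)\ge N^{-1/7}$. Hence $\Pr[\max_{j\ne i}X_j<\theta]\le e^{-N^{1/4}}$.

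Let $Z'=\max\{\theta,\max_{j\ne i}X_j\}$ and $p=\Pr[X_i>Z'\mid Z']$. Then $q_i\le\mathbf E[p]+e^{-N^{1/4}}$ and $p\le\bar\Phi(\sqrt\ell/5)\le N^{-1/50}$. An independent copy of $X_i$ beats both $X_i$ and $Z'$ with probability $Q_r(y_i,n_i)=\mathbf E[p-p^2/2]$. The claim follows.

(b) Let $V=Z_r\sqrt n-y$, so that $V\ge\sqrt\ell/5$. We have

$$\partial_yQ_r=\mathbf E[\varphi(V)],\qquad-n\,\partial_nQ_r=\tfrac12\mathbf E[(V+y)\varphi(V)],$$

and $V\bar\Phi(V)\le\varphi(V)\le2V\bar\Phi(V)$. This gives the lower bounds. If $w_r\ge1/N$, then $Q_r\ge e^{-\lambda}/4$. The event $V>3\sqrt\lambda$ then contributes at most $Q_r$ to either expectation, and the upper bounds follow.

(c) Let $\theta=\sqrt{2(\ell-\ell^{0.9})/a}$. Each of the given arms exceeds $\theta$ with probability at least $\exp(-\ell+\ell^{0.9}-O(\sqrt\ell))$. So $\Pr[Z_r<\theta]\le\exp(-e^{\ell^{0.9}/2})$. Finally, $\bar\Phi(\theta\sqrt{xa})\le e^{-x(\ell-\ell^{0.9})}$. ∎

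Define $F_r$ by $w_r(0,F_r)=4$. The next lemma shows that batch $r$ raises every count to about $F_r$ or more. Arms left near $F_r$ are then competitive in all later batches.

**Lemma 10.** *Let $r\ge\ell^{0.6}$ and $F_r\ge\nu_r$. Then $F_r=O(B_r/N)$, and $Q_s(0,F_r)\ge1/(N\ell^3)$ for all $r<s<m$.*

*Proof.* Write $F=F_r$, and note that $Z_r\sqrt F\ge\sqrt\ell/4$. If $\sqrt{n_j/F}\le1-4U_j/\sqrt\ell$, then $Z_r\sqrt{n_j}-y_j\le Z_r\sqrt F$. By Lemma 9(a), such an arm has share at least $4F$, and by (2) it receives at least $F$ pulls. So after batch $r$ every arm satisfies

$$\sqrt{n_j/F}\ge1-4U_j/\sqrt\ell.$$

In particular all counts are at least $F/2$, which proves the first claim.

At a batch $s>r$, put $\theta=z/\sqrt F$. Since $Y\le\ell^2$, we have $z\le\frac32\sqrt\ell$, and so $\Pr[X_j>\theta]\le\bar\Phi(z-7U_j)$. As $7z\le8\sqrt\lambda$, the calculation in (3) gives $\Pr[\max_jX_j\le\theta]\ge1/2$. Also $\frac14\sqrt{\ell/\nu_s}\le\theta$, because $\nu_s\ge F/8$. Hence $Q_s(0,F)\ge\bar\Phi(z)/2\ge1/(N\ell^3)$. ∎

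Say that arm $i$ is *$\delta$-close* to $(y,n)$ if $|y_i-y|\le\delta$ and $|\ln(n_i/n)|\le\delta$. We can follow a group of nearby arms through one batch.

**Lemma 11.** *Let $\ell^{0.6}\le r<m$, $\tau\le\delta\le\ell^{-2}$ and $|y|\le\bar y$. Suppose that $K\ge\sqrt N$ arms are $\delta$-close to $(y,n)$ at batch $r$, and write $w=w_r(y,n)$. Then $n\ge2\nu_r$, and the following hold at batch $r+1$.*

*(a) If $w\le\tau^2$, these arms are $(\delta+\tau)$-close to $(y,n)$.*

*(b) If $w\ge1$, at least $\rho K$ arms are $C\ell\delta$-close to $(0,n(1+w))$.*

*Proof.* We have $4\nu_r\le e^\delta n$, so $n\ge2\nu_r$. By Lemma 9(b), the values of $\max\{\ln w_r,-\ell\}$ at $(y,n)$ and at the state of any of these arms differ by $O(\ell\delta)=o(1)$.

In case (a), Lemma 9(a), (2) and (6) show that arm $i$ receives at most $5\tau^2n_i$ pulls. So $\ln n_i$ moves by at most $\tau$. By Lemma 8(b), $y_i$ moves by at most $5\tau^2+\sqrt5\,\ell^{-1/5}\tau\le\tau$.

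In case (b), the same facts show that each arm receives $(1+O(\ell\delta))wn$ pulls. The arms are therefore fresh, and their new counts are $(1+O(\ell\delta))n(1+w)$. Apply Lemma 8(c) with target $0$. ∎

We now obtain the initial spread in $y$.

**Lemma 12.** *There are a batch $r_0\in[\ell^{0.6},2\ell^{0.85}]$ and a number $n_0\le e^{C\ell^{0.85}}$ with the following property. For every $y\in[-\bar y,0]$, at least $\rho^2N$ arms are $\tau$-close to $(y,n_0)$ at batch $r_0$.*

*Proof.* At batch $\lceil\ell^{0.6}\rceil$, at least half of the arms have at most twice the average count, which is $e^{O(\ell^{0.6})}$. At batch $\lceil\ell^{0.85}\rceil$, all counts are at least $e^{c\ell^{0.7}}$, by (6) and Lemma 2. So for each of these arms, $\ln n_i$ grows by at least $c\ell^{-0.15}$ in some batch in between.

By Lemma 8(a), only $o(N)$ arms have $U_i>\bar y$. Hence some batch $r_0-1$ in this range has at least $N/\ell$ fresh arms. The logarithms of their new counts lie in $[0,\lambda]$. At least $c\tau N/\ell^2\ge\rho N$ of these logarithms are within $\tau$ of a common value $\ln n_0$. Now apply Lemma 8(c). The bound on $n_0$ follows from $\rho Nn_0\le2T^{(r_0)}$. ∎

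Call an interval $[a,b]$ a *ladder of depth $d$* at batch $r$ if, for every $n\in[a,b]$, at least $\rho^dN$ arms are $(r\ell^{2d}\tau)$-close to $(0,n)$. For $d\le(\ln\ell)^{3/2}$ and $r\le m$, we have $r\ell^{2d}\tau\le\ell^{-2}$ and $\rho^d\ge e^{-\ell^{0.8}}$. Lemmas 9(c) and 11 then apply at every point of the ladder.

**Lemma 13.** *At some batch $r_1\in[r_0,2\ell^{0.95}]$ there is a ladder $[a,e^La]$ of depth $3$.*

*Proof.* Put $v_{r_0}=0$, and let $v_{r+1}$ be the largest $v\le v_r$ with $w_r(v,n_0)\le\tau^2$. As long as $r\le2\ell^{0.95}$ and $v_r\ge-\bar y$, Lemma 11(a) shows that

$$\text{for every }y\in[-\bar y,v_r],\text{ at least }\rho^2N\text{ arms are }\ell\tau\text{-close to }(y,n_0).\tag{7}$$

In particular $n_0\ge2\nu_r$, so Lemma 9(b) applies for $n\ge n_0$.

Let $s\ge r_0$ be the first batch with $F_s\ge n_0$. For $r<s$ we have $w_r(0,n_0)<4$, so Lemma 9(b) gives $v_{r+1}\ge-L/\sqrt\ell$. At batch $\lfloor\ell^{0.95}\rfloor$, all counts are at least $e^{c\ell^{0.9}}>2n_0$ by (6), which is incompatible with (7). Hence $s\le\ell^{0.95}$.

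Let $r_*\ge s$ be the first batch with $w_{r_*}(v_{r_*},n_0)\ge e^{2L}$, and put $k_0=\lceil L^2\rceil$. Before $r_*$, each batch lowers $v_r$ by at most $CL/\sqrt\ell$, by Lemma 9(b). Therefore

$$v_r\ge-CL^3/\sqrt\ell\ge-\bar y/2\qquad\text{for }r\le\min\{r_*,s+k_0\}.\tag{8}$$

We claim that $r_*\le s+k_0$. Suppose not. For $s\le r\le s+k_0$, inequality (8) and Lemma 9(b) give $w_r(0,n_0)\le e^{CL^3}$, and then

$$\ln(F_r/n_0)\le CL^3/\ell.\tag{9}$$

In particular $F_r\le2F_s=O(B_s/N)$, by Lemma 10. The same lemma gives $w_{s+k}(0,F_s)\ge c\gamma^k/\ell^3\ge4$ for $L\le k\le k_0$. Thus $F_{s+k}\ge F_s\ge n_0$ for these $k$.

We may therefore apply Lemma 10 at each $r=s+k$ with $L\le k<k_0$. It gives $w_{r+1}(0,F_r)\ge c\gamma^k/\ell^3$. By the upper bound in Lemma 9(b), $\ln(F_{r+1}/F_r)\ge ck/\ell$. Summing over $k$ gives $\ln(F_{s+k_0}/n_0)\ge cL^4/\ell$, which contradicts (9). This proves the claim.

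Let $\omega=w_{r_*}(v_{r_*},n_0)\ge e^{2L}$. By (8) and Lemma 9(b), the function $w_{r_*}(\cdot,n_0)$ takes every value $w\in[\omega e^{-2L},\omega]$ on $[-\bar y,v_{r_*}]$. These values are at least $1$. The corresponding numbers $n_0(1+w)$ fill an interval whose endpoints have ratio at least $e^L$. By (7) and Lemma 11(b), this interval is a ladder of depth $3$ at batch $r_1=r_*+1$. ∎

It remains to keep the ladder alive until batch $m$.

*Proof of Proposition 7.* Let $\Lambda=\gamma+5$, and let $[a_{r_1},b_{r_1}]$ be the ladder of Lemma 13. For $r_1\le r<m$, let $a_{r+1}$ be the smallest $n\ge a_r$ with $w_r(0,n)\le\tau^2$. If $b_r\ge\Lambda^3a_r$, put $b_{r+1}=b_r$. Otherwise call batch $r$ an *extension*, and put $b_{r+1}=a_rw_r(0,a_r)$.

We prove by induction that $b_r$ is nondecreasing, that $b_r\ge\Lambda^2a_r$, and that $[a_r,b_r]$ is a ladder at batch $r$. Its depth will be $3$ plus the number of earlier extensions, and this number will be $O(\ln\ell)$. The constants below do not depend on the depth. By Lemma 11, the induction hypothesis implies $a_r\ge2\nu_r$.

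*The lower end moves slowly.* By (6), $B_r/a_r\le N^{x_r+o(1)}$. Lemma 9(c) then gives $w_r(0,xa_r)\le N^{x_r-x+o(1)}$. Since $\tau=N^{-o(1)}$,

$$a_{r+1}\le(x_r+o(1))\,a_r\le\Lambda a_r.\tag{10}$$

We have $x_r\le\chi(A)+o(1)$ and $\chi(A)<\gamma$. So the ratio $J_r=B_r/(Na_r)$ satisfies

$$J_{r+1}\ge(1+c)J_r.\tag{11}$$

By Lemma 11(a), $[a_{r+1},b_r]$ is a ladder of unchanged depth at batch $r+1$. This completes the induction step if $r$ is not an extension.

*An extension reaches far.* Call a batch $t\le r$ *active* if $a_{t+1}>a_t$. In that case $w_t(0,a_{t+1})=\tau^2$, and Lemma 9(b) gives

$$a_{t+1}\,e^{-C(\ln\ell)^3/\ell}\le F_t\le a_{t+1}.\tag{12}$$

So $F_t\ge\nu_t$, Lemma 10 applies at $t$, and $J_t\ge c$.

Suppose that $r$ is an extension. Then $a_r>e^La_{r_1}/\Lambda^3$. Let $s$ and $t$ be the first and last active batches before $r$. By (10), $r-s\ge cL$. By Lemma 10, $w_r(0,F_t)\ge J_r/\ell^3$. We have $a_r=a_{t+1}$, so (12) gives $F_t\ge\nu_r$. Now (12) and Lemma 9(b) yield

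$$\ln w_r(0,a_r)\ge\ln J_r-C(\ln\ell)^3\ge c(r-s).\tag{13}$$

The last step uses (11), $J_s\ge c$, and $(\ln\ell)^3=o(L)$. In particular $b_{r+1}\ge\Lambda^3a_r$, which is at least $\max\{b_r,\Lambda^2a_{r+1}\}$.

*An extension leaves no hole.* By (13), $a_r<F_r<a_{r+1}$. The function $f(n)=n(1+w_r(0,n))$ is continuous on $[a_r,F_r]\subseteq[a_r,b_r]$, with

$$f(a_r)\ge b_{r+1},\qquad f(F_r)=5F_r\le\Lambda^2a_r\le b_r.$$

Every point of $[b_r,b_{r+1}]$ thus equals $f(n)$ for a point $n$ of the ladder with $w_r(0,n)\ge4$. By Lemma 11(b), $[a_{r+1},b_{r+1}]$ is a ladder of depth one greater.

*Extensions are rare.* By (10) and (13), an extension at batch $r$ is followed by at least $c(r-s)$ batches without one. So $r-s$ grows geometrically along the extensions. Since $m=O(\ell)$, there are $O(\ln\ell)$ of them. This completes the induction.

Finally, $a_{r_1}\le2T^{(r_1)}/(\rho^3N)=N^{o(1)}$. Comparing (10) with $h_{r+1}=x_rh_r$, we get

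$$a_m\le a_{r_1}h_m(1+o(1))^m=N^{A-\chi(A)+o(1)}.$$

The ladder at batch $m$ supplies $N^{1-o(1)}$ arms with count at most $2a_m$. ∎

To pass from identical arms to regret, we hide a better arm among the neglected ones. The next lemma holds for any algorithm.

**Lemma 14.** *Let $n\ge1$ be an integer, and let $\mathcal D$ be an event that is decided before the $(n+1)$-th reward of arm $i$ is observed. Modify the null instance so that arm $i$ gives $1/2+\sigma$ with probability $\frac12+\frac1{4\sqrt n}$. Then all other arms have gap $\Delta=\sigma/(2\sqrt n)$, and the new probability of $\mathcal D$ satisfies $\Pr'[\mathcal D]\ge\Pr[\mathcal D]^2/2$.*

*Proof.* The gap is immediate. Let $R$ be the density of the null law of the first $n$ rewards of arm $i$ with respect to their modified law. Then $\mathbf E'[R^2]=(1-\frac1{4n})^{-n}\le2$. By the Cauchy–Schwarz inequality, $\Pr[\mathcal D]^2=(\mathbf E'[R\mathbf 1_{\mathcal D}])^2\le2\Pr'[\mathcal D]$. ∎

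*Proof of Theorem 5.* By Proposition 7 and averaging, there are an integer $n=N^{A-\chi(A)+o(1)}$ and an arm $i$ such that $\mathcal D=\{T_i^{(m)}\le n\}$ has null probability $N^{-o(1)}$. In the instance of Lemma 14, $\mathcal D$ still has probability $N^{-o(1)}$, and $\Delta^2=N^{\chi(A)-A+o(1)}$. On $\mathcal D$ the regret is at least

$$\Delta\,(T^{(m)}-n)\ge c\,\Delta N^A\ge N^{\chi(A)-o(1)}/\Delta.\qquad∎$$

## 4 The Pruning Step

Proposition 7 also explains why pruning is dangerous with many arms. A heavily pulled arm has a concentrated sample, which almost never beats the samples of all the neglected arms. It can be pruned even though no arm is better.

**Theorem 15.** *Fix $0<b<\min\{1,\gamma-1\}$ and $\varepsilon>0$. There is a constant $C_0=C_0(\gamma,b,\varepsilon)$ such that the following hold for all large $N$, all $T\ge N^{C_0}$ and all $1\le\alpha\le(\ln N)^{3/2}$.*

*(a) If $1\le\beta\le\exp(N^b)$, then on some instance Algorithm 1 prunes the unique best arm with probability at least $1/(8N^2)$, and $\mathbf E[\mathrm{Reg}_T]\ge T/N^{C_0}$.*

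*(b) For every $\beta\in[1,\infty]$, on some instance $\mathbf E[\mathrm{Reg}_T]\ge N^{\gamma-\varepsilon}/\Delta$.*

*Proof.* Choose $A$ with $\chi(A)>\max\{1+b,\gamma-\varepsilon\}$, and put $C_0=A+\gamma+3$. Define $H$ and $m$ as in Section 3. On the null instance, couple the algorithm with its unpruned version, so that they agree until the first pruning. Let $\mathcal P$ be the event that an arm is pruned in one of the batches $1,\dots,m$.

Suppose that $\Pr[\mathcal P]\ge1/2$. Then some arm $i$ is pruned by time $H$ with probability at least $1/(2N)$. Apply Lemma 14 with $n=H$. In the resulting instance $\Delta=N^{-A/2-o(1)}$, and the best arm is pruned by time $H$ with probability at least $1/(8N^2)$. Hence

$$\mathbf E[\mathrm{Reg}_T]\ge\frac{\Delta(T-H)}{8N^2}\ge\max\Big\{\frac T{N^{C_0}},\frac{N^\gamma}\Delta\Big\}.$$

Suppose instead that $\Pr[\mathcal P]<1/2$. With probability at least $1/2-o(1)$, the event $\mathcal P$ fails and the conclusion of Proposition 7 holds. The proof of Theorem 5 then applies to the event that $\mathcal P$ fails and $T_i^{(m)}\le n$. This proves (b).

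For (a), it suffices to show that $\Pr[\mathcal P]=1-o(1)$. Consider the unpruned run at batch $m$, on the event of Lemma 8. There are $N^{1-o(1)}$ arms with count at most $n=N^{A-\chi(A)+o(1)}$. Each of their samples exceeds $1/\sqrt n$ with probability at least $\bar\Phi(2)$. The most pulled arm $i$ has $n_i\ge cN^{A-1}$, so

$$q_i\le(1-\bar\Phi(2))^{N^{1-o(1)}}+\bar\Phi\big(\sqrt{n_i/n}-1\big)\le\exp\big(-N^{\min\{1,\chi(A)-1\}-o(1)}\big)<\frac1{N\beta}.$$

The largest probability is at least $1/N$. So arm $i$ is pruned in batch $m$, unless some arm was pruned earlier. ∎

For $\gamma\ge2$, the range of $\beta$ in part (a) is almost the largest possible. Take $\alpha=\ln(NT)$ and $H=T$. By Lemma 3, all $U_j\le1$ except with probability $2/(NT)$. In that case an optimal arm $i$ always has

$$q_i\ge\Pr[X_i>0]\prod_{j\ne i}\Pr[X_j<0]\ge\bar\Phi(1)^N>7^{-N}.$$

So $\beta=7^N$ protects the best arm, whereas $\beta=\exp(N^b)$ does not for any fixed $b<1$.

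## 5 Concluding Remarks

We determined the regret exponent of the geometric-batch algorithm of [9] with $\alpha=\ln(NT)$ and no pruning, for every fixed growth ratio and every polynomial horizon. We also showed that, for $1\le\alpha\le(\ln N)^{3/2}$ and long enough horizons, no pruning threshold restores a near-linear dependence on $N$.

Several questions remain. For $\alpha=1$ we have only the lower bound, and the true exponent may be larger. We do not treat $\alpha>(\ln N)^{3/2}$, growth ratios that vary with $N$, or the faster-growing schedule of the second algorithm in [9]. Finally, our $o(1)$ terms decay slowly, so the results make no prediction at the sizes used in the experiments of [9].

## References

[1] S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. COLT, 2012.

[2] S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *Journal of the ACM*, 64(5), 2017.

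[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] H. Esfandiari, A. Karbasi, A. Mehrabian, and V. Mirrokni. Regret bounds for batched bandits. AAAI, 2021. arXiv:1910.04959.

[5] Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019. arXiv:1904.01763.

[6] C. Kalkanlı and A. Özgür. Asymptotic performance of Thompson sampling in the batched multi-armed bandits. arXiv:2110.00158, 2021.

[7] C. Kalkanlı and A. Özgür. Batched Thompson sampling. NeurIPS, 2021. arXiv:2110.00202.

[8] A. Karbasi, V. Mirrokni, and M. Shadravan. Parallelizing Thompson sampling. NeurIPS, 2021. arXiv:2106.01420.

[9] N. Karpov and Q. Zhang. Batched Thompson sampling for multi-armed bandits. arXiv:2108.06812, 2021.

[10] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

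[11] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[12] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44(2), 2016.

[13] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25, 1933.

[14] H. Wu and S. Wager. Thompson sampling with unrestricted delays. arXiv:2202.12431, 2022.

[15] S. Yan and H. Zhong. Optimism stabilizes Thompson sampling for adaptive inference. COLT, 2026. arXiv:2602.06014.
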